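# Underway Docking Along the Leader's Wake: Sharp Orders of Contact for Unicycles and Zero-Sideslip Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the docking laws of Krstić and Pettersen, a follower misses the path of a turning leader by a distance proportional to the square of the range. We determine how far this exponent can be raised when the leader's speed is bounded away from zero. Our error measure adds the errors in position, heading and steering relative to the path, each converted to a length by a power of the range. Behind a smooth leader, and with the same exact measurements, global static feedback docks exponentially and attains order six when the follower's curvature is an input, and order eight when its rate is. Among locally Lipschitz static laws that dock asymptotically and uniformly over the leaders, none has a higher order or a smaller worst-case leading constant. Under the weaker smoothness that Krstić and Pettersen assume, the orders are three and four. No finite-dimensional, locally Lipschitz controller that docks in this sense improves them, even in position alone. For ships with equal hulls the results concern the zero-sideslip points, and the limits six and eight concern laws written in the variables of these points.

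## 1 Introduction

Krstić and Pettersen (2026), cited below as KP, dock an underactuated vessel to a moving leader from astern, using only the relative state and the leader's present motion. They normalize the bearing by the range and the heading error by its square, and they show that these powers are sufficient. This paper asks which powers are possible.

**Contact with the wake.** We call the path that the leader has traced its *wake*. Arrival along the wake is one of the requirements in KP. The follower has *contact of order* $\nu$ if its deviation from the wake is $O(\rho^\nu)$ as the range $\rho$ tends to zero.

A static law does not see the wake. Given the leader's curvature and its first $n-1$ derivatives, it can extrapolate the wake back to the follower only within $O(\rho^{n+2})$. This is not the limit, however. A follower that has stayed near the wake holds, in its own position and heading, a record of where the leader has been. We find exactly how much that record is worth.

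**Range-normalized docking: order two.** In KP the bearing divided by the range tends to zero. The follower therefore settles on the leader's extended centerline, which leaves a curved wake quadratically (Section 2.2). The directional pursuit of Wang and Krstić (2026) prescribes the direction of arrival without matching the speed.

**Recorded paths: not static.** Road vehicles avoid cutting corners by storing the predecessor's path and tracking it (Gehrig and Stein, 1998; Li et al., 2026). The stored path is a memory that a static docking law does not have.

**Static guidance on curved paths: no lower bound.** Bayuwindra et al. (2020) correct a look-ahead law with the predecessor's curvature. Ratnoo et al. (2015) apply trajectory-shaping guidance to a virtual target and show, under simplifying assumptions, that the vehicle reproduces the target's path. For small angles, their steering law is the simplest member of the family used here.

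**Gap.** To our knowledge, the best order of contact has not been determined for any set of measurements. A lower bound has to cover laws with singular gains, as in KP, and laws that might store information in the range by varying their speed.

**Contributions.** Let $m=2$ when the follower's curvature is an input, and $m=3$ when its rate is, as with a yaw moment. Let $n$ be the number of measured curvature signals, and let
$$N=m+n+2 .$$

- *Docking with contact of order $N$.* For $n\ge m-2$, a smooth static law docks exponentially from every initial state with positive range. Its order is $\min\{S,N\}$ when the wake has $S>\max\{m,n\}$ bounded derivatives (Theorem 1).

- *A matching barrier, with the exact constant.* No locally Lipschitz static law that docks asymptotically and uniformly improves the order $N$ or the worst-case constant of the combined error. If its gains scale with the range as those of KP do, it cannot improve the order in position alone (Theorem 2).

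- *A barrier for controllers with memory.* No finite-dimensional, locally Lipschitz controller that docks in this sense has a position error of order above $S$ (Theorem 3).

- *Ships.* For equal hulls, the zero-sideslip points attain the same orders while the hulls dock exponentially (Theorem 4).

| Law | $m$ | $n$ | Order for the leaders of KP, $S=m+1$ | Order for smooth leaders | Sharp constant |
|---|---|---|---|---|---|
| KP, Thms. 1, 2 | 2 | 2 | 2 | 2 | |
| KP, Thm. 3 | 3 | 3 | 2 | 2 | |
| Theorem 1, no curvature measured | 2 | 0 | 3 | 4 | $1/72$ |
| Theorem 1, signals of KP, Thms. 1, 2 | 2 | 2 | 3 | 6 | $1/7200$ |
| Theorem 1, signals of KP, Thm. 3 | 3 | 3 | 4 | 8 | $1/1411200$ |

### Nomenclature

Lengths are measured in a fixed unit, such as the hull length.

| Symbol | Meaning |
|---|---|
| $s,\ w,\ \kappa$ | Distance traveled, speed and path curvature of the leader; a prime is $d/ds$. |
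| $\rho,\ \delta,\ \gamma,\ \theta$ | Range, bearing, line-of-sight angle, and heading error $\theta=\delta-\gamma$. |
| $\lambda,\ \kappa_{\rm p},\ \xi$ | Speed ratio, path curvature and steering input of the follower. |
| $p$ | Distance astern, $p=\rho\cos\delta$. |
| $f,\ J_j$ | Wake in the leader's frame; its $j$th derivative at the leader. |
| $\Delta,\ E$ | Distance to the wake; wake error. |
| $l,\ N$ | $l=n+2$ and $N=l+m$. |

## 2 Unicycle model and wake error

### 2.1 Leaders and control laws

The leader has a continuous speed with $0<w_m\le w(t)\le w_M$. The follower has the speed $\lambda w$ and the steering rate $\lambda w\kappa_{\rm p}$. With $s$ as the independent variable, the polar model of KP is
$$
\begin{aligned}
\rho'&=\cos\delta-\lambda\cos\gamma,\\
\rho\,\delta'&=\lambda\sin\gamma-\sin\delta-\rho\kappa,\\
\rho\,\gamma'&=\lambda\sin\gamma-\sin\delta-\lambda\rho\kappa_{\rm p},
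\end{aligned}\tag{1}
$$
for $\rho>0$ and real angles. The inputs are $\lambda$ and $\xi$.

- For $m=2$, $\kappa_{\rm p}=\xi$ and the state is $(\rho,\delta,\gamma)$.
- For $m=3$, $\kappa_{\rm p}'=\lambda\xi$ and the state is $(\rho,\delta,\gamma,\kappa_{\rm p})$.

**Definition 1 (Leaders).** For an integer $S\ge3$ and $B>0$, the class $\mathcal L(S,B)$ consists of the leaders for which $\kappa,\kappa',\dots,\kappa^{(S-2)}$ are bounded by $B$, the last being piecewise continuous. A leader is *smooth* if $\kappa$ has bounded derivatives of all orders.

**Definition 2 (Static law).** A static law of type $(m,n)$ gives $(\lambda,\xi)$, for $\rho>0$, as a locally Lipschitz function of the state, of
$$K=(\kappa,\dots,\kappa^{(n-1)}),$$
and of $w$ and finitely many of its time derivatives. For $n=0$, $K$ is empty.

The lower bounds use only the following weak form of docking.

**Definition 3 (Docking).** A law *docks on* $\mathcal L(S,B)$ if there are one initial state and one constant leader speed with the following property. For all leaders of the class that have this speed and $\kappa\in C_c^\infty(0,\infty)$, the solution exists for all $s\ge0$ with $\rho>0$, and
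$$\rho+|\delta|+|\gamma|+|\lambda-1|\to0\qquad(s\to\infty)$$
uniformly over these leaders.

A static law that docks is *regular* if two further conditions hold. First, $\rho\kappa_{\rm p}\to0$ uniformly. Second, at that speed, $\lambda$ and $\rho^{m-1}\xi$ are $C^1$ functions of $\rho$, $\delta$, $\gamma$, of $\rho^{j+1}\kappa^{(j)}$ for $j<n$, and of $\rho\kappa_{\rm p}$ if $m=3$, near the origin of these variables and up to $\rho=0$.

In the variables of (1), the laws of Theorems 1 and 2 of KP are of type $(2,2)$, with $S=3$. The law of their Theorem 3 is of type $(3,3)$, with $S=4$. These laws dock, because their estimates depend on the leader only through its bounds. They are regular by inspection of their formulas.

### 2.2 Wake error

In the leader's present frame, with the $x$-axis forward, the last stretch of the wake is a graph $y=f(x;s)$. Write $f_j=\partial_x^jf$ and $J_j(s)=f_j(0;s)$. Then
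$$J_0=J_1=0,\qquad J_2=\kappa,\qquad J_3=\kappa',\qquad J_4=\kappa''+3\kappa^3 .$$
In general, $J_j$ is a polynomial in $\kappa,\dots,\kappa^{(j-2)}$, of dimension $(\text{length})^{1-j}$. On $\mathcal L(S,B)$, the derivatives $f_0,\dots,f_S$ are uniformly bounded near $x=0$.

Let $|\delta|,|\theta|<\pi/2$. The follower is at $x=-p$. In the same frame, its own path has at that point the derivatives
$$
y_0=-\rho\sin\delta,\qquad y_1=\tan\theta,\qquad y_2=\frac{\kappa_{\rm p}}{\cos^3\theta},\qquad y_3=\frac{\xi+3\kappa_{\rm p}^2\tan\theta}{\cos^4\theta},\tag{2}
$$
where $y_3$ is used only for $m=3$. Choosing $\xi$ is thus the same as choosing $y_m$. For small $\rho$, the *wake error* is
$$
E=\sum_{j=0}^m p^j|d_j|,\qquad d_j=y_j-f_j(-p;s).\tag{3}
$$
Its terms measure the errors in position, heading, curvature and, for $m=3$, rate of curvature. The distance $\Delta$ from the follower to the wake satisfies $\Delta\le|d_0|\le E$.

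Under the laws of KP, $\delta/\rho\to0$, so $y_0=o(\rho^2)$. Since $f(-p;s)=\kappa p^2/2+O(p^3)$,
$$d_0=-\bigl(\tfrac12\kappa+o(1)\bigr)\rho^2 .$$
Their order is exactly two unless the leader's curvature tends to zero.

## 3 Docking with contact of order $N$ (Theorem 1)

### 3.1 Steering near the leader

The measured signals give the Taylor polynomial $T(x)=\sum_{j<l}J_jx^j/j!$ of the wake. For a function $F$, let
$$
\mathcal HF=\sum_{j=0}^m q_j\,p^jF^{(j)}(-p),\qquad q_j=\binom mj\frac{(N-1-j)!}{(l-1)!}.
$$
By the Leibniz rule, $\mathcal HF$ is the value at $x=-p$ of $(-1)^mx^N(F/x^l)^{(m)}$. Hence
$$
\mathcal H[x^i]=0\quad(l\le i<N),\qquad \mathcal H[x^N]=(-1)^l\,m!\,p^N.\tag{4}
$$
Near the leader, we choose $\xi$ so that
$$
\sum_{j=0}^m q_j\,p^jy_j=\mathcal HT.\tag{5}
$$
This steers the follower along the Hermite interpolant that matches $l$ data at the leader and $m$ data at the follower. For $m=n=2$, (5) reads
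$$
\kappa_{\rm p}=\cos^3\theta\,\Bigl(\frac{20\tan\delta-8\tan\theta}{p}+3\kappa-\frac{p\,\kappa'}{3}\Bigr).
$$

For $m=2$ and $m=3$, the polynomial $Q(\zeta)=\sum_jq_j\zeta^j$ is
$$
\zeta^2+2l\zeta+l(l+1),\qquad \zeta^3+3l\zeta^2+3l(l+1)\zeta+l(l+1)(l+2).
$$
Both are Hurwitz, the second because $q_1q_2>q_0$. In both, $q_0$ is the largest coefficient. Up to a factor, $Q$ is the denominator of the $[n+1/m]$ Padé approximant of the delay $e^{-\zeta}$, whose error constant has the magnitude
$$
c_{m,n}=\frac{m!}{N!\,q_0}=\frac{m!\,(n+1)!}{N!\,(N-1)!}.\tag{6}
$$

### 3.2 Global control law and estimates

Let $\Lambda:\mathbb R\to[1,3]$ be smooth, with $\Lambda(\gamma)=1/\cos\gamma$ for $|\gamma|\le\pi/3$. With a gain $k>0$, the speed law is
$$
\lambda=(1+k\sigma)\Lambda(\gamma),\qquad \sigma=\frac{\rho}{1+\rho}.\tag{7}
$$
The follower always moves forward, at a bounded speed.

Let $D=\rho\,d/ds$ and $U=D^{m-1}\gamma$. Let $z=(\delta,\gamma)$ for $m=2$, and $z=(\delta,\gamma,D\gamma)$ for $m=3$. By (1) and (7), $(\rho,z)$ are coordinates for the state, and
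$$U=U_*(\rho,z,\kappa)-(\lambda\rho)^{m-1}\xi .$$
The function $U_*$ is smooth up to $\rho=0$. It contains $\kappa$ only for $m=3$, and then only through $\rho\kappa$. For $n\ge m-2$ we may therefore take $U$ as the steering input.

Let $U_{\rm near}$ be the value of $U$ given by (5). Let $U_{\rm far}$ be the value for which
$$
(D+h)^{m-1}\gamma=-h^{m-1}g(\delta).\tag{8}
$$
Here $g$ is smooth, odd and nondecreasing, equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and $h=60\max dg/d\delta$.

To join the two laws, write $(\zeta+1)(\zeta+h)^{m-1}=\sum_jb_j\zeta^j$. For $\vartheta\in[0,1]$, let $G(\vartheta)$ be the unique row vector for which the linear system
$$
D\delta=\gamma-\delta,\qquad D^{m-1}\gamma=G(\vartheta)z\tag{9}
$$
has the characteristic polynomial $\sum_jq_j^{1-\vartheta}b_j^{\vartheta}\zeta^j$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. With
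$$R=\sqrt{\rho^2+|z|^2},\qquad \vartheta=\chi\bigl(\epsilon\ln(R/R_1)\bigr),$$
the steering law is
$$
U=\begin{cases}
G(\vartheta)z+(1-\vartheta)\bigl(U_{\rm near}-G(0)z\bigr),&R\le R_1,\\
U_{\rm far},&R>R_1 .
\end{cases}\tag{10}
$$

**Theorem 1 (Exponential docking along the wake).** *Let $m\in\{2,3\}$, $n\ge m-2$, $S\ge\max\{m,n\}+1$ and $B,k>0$. For sufficiently small $\epsilon,R_1>0$, the feedback (7), (10) is a smooth static law of type $(m,n)$ that docks on $\mathcal L(S,B)$ and is regular. For every leader of this class and every initial state with $\rho(0)>0$, the solution exists for all $s\ge0$ and satisfies*
$$
0<\rho(s)\le C_0\,e^{-ks},\tag{11}
$$
*where $C_0$ depends on the initial state but not on the leader. For all large $s$,*
$$
|\delta|+|\gamma|+|\lambda-1|+|\kappa_{\rm p}-\kappa|\le C\rho,\qquad E\le C\rho^{\min\{S,N\}},\tag{12}
$$
*where $C$ depends on neither. If the leader is also smooth, then, as $s\to\infty$,*
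$$
E=\bigl(c_{m,n}\,|J_N(s)|+O(\rho)\bigr)\rho^N.\tag{13}
$$

The proof is in Appendix A. Since $s\ge w_mt$, (11) is exponential in time. The role of (8) and (10) is to make (5) global, and their constants are not tuned for the transient.

## 4 Limits on the order of contact (Theorems 2 and 3)

**Theorem 2 (Barrier for static feedback).** *Let $m\in\{2,3\}$, $n\ge0$, $S\ge3$ and $B>0$. Let a static law of type $(m,n)$ dock on $\mathcal L(S,B)$, and consider solutions from the initial state of Definition 3.*

*(a) For every $\varepsilon\in(0,1)$ there is a smooth leader in $\mathcal L(S,B)$, of constant speed, for which*
$$
\limsup_{s\to\infty}\frac{E}{\rho^N}>(1-\varepsilon)\,c_{m,n}\sup_{s\ge0}|J_N(s)|.\tag{14}
$$

*(b) If the law is regular, there is a smooth leader in $\mathcal L(S,B)$, of constant speed, for which $\limsup_{s\to\infty}\Delta/\rho^N>0$.*

The proof is in Appendix B. Part (a) places no bound on the growth of the gains as $\rho\to0$. Together with (13), it shows that the law of Theorem 1 is minimax both in the exponent and in the constant.

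The state has $m+1$ components, yet it adds only $m$ orders to the Taylor order $n+2$. The range adds none, because the leader can choose when to maneuver and a static law has no clock.

For the next result, a *dynamic law of dimension $M$* has a state $\eta\in\mathbb R^M$. The follower's speed, its steering rate and $\dot\eta$ are locally Lipschitz functions of time, of $(\rho,\delta,\gamma,\eta)$, and of $w$, $\kappa$ and finitely many of their derivatives. Static laws are the cases $M=0$ and, with $\eta=\kappa_{\rm p}$, $M=1$.

**Theorem 3 (Barrier for finite-dimensional controllers).** *For $S\ge3$ and $B>0$ there is $c>0$ with the following property. If a dynamic law of dimension $M$ docks on $\mathcal L(S,B)$, then, for some constant-speed leader of this class, the solution from the initial state of Definition 3 satisfies*
$$
\limsup_{s\to\infty}\frac{\Delta}{\rho^S}\ge\frac{c}{(M+4)^S}.\tag{15}
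$$

The proof is in Appendix C. For $m$, $n$, $S$ as in Theorem 1, the best order of $E$ among static laws that dock on $\mathcal L(S,B)$ is therefore exactly $\min\{S,N\}$. For $S\le N$, neither finite-dimensional memory nor a clock raises it.

## 5 Underway docking of ships (Theorem 4)

A ship of KP has a surge speed $u$, a sway speed $v$ and a yaw rate $r$, with
$$
\dot u=f_u+\tau_u,\qquad \dot v=Y_0v+(X_0+X_1u)\,r,\qquad \dot r=f_r+\tau_r ,
$$
where $X_1,Y_0<0$ and $f_u$, $f_r$ are $C^1$ functions of $(u,v,r)$. Its zero-sideslip point has the body coordinates $\bigl((X_0+X_1u)/Y_0,\,-v/Y_0\bigr)$. By Pettersen and Krstić (2026, Proposition 1), this point moves as a unicycle with the steering rate $r$ and the speed
$$u+\frac{vr}{Y_0}+\frac{X_1}{Y_0}\dot u .$$

In this section, the variables of (1) belong to the two zero-sideslip points. Subscripts ${\rm p}$ and ${\rm e}$ mark the follower and the leader. With $\lambda$, $\xi$ from (7), (10), and with $u_a=\lambda w$, let
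$$
\dot u_{\rm p}=\frac{Y_0}{X_1}(u_a-u_{\rm p})-\frac{v_{\rm p}r_{\rm p}}{X_1},\qquad
\begin{cases}
r_{\rm p}=u_a\xi,&m=2,\\
\dot r_{\rm p}=\dot u_a\kappa_{\rm p}+u_a^2\xi,\quad \kappa_{\rm p}=r_{\rm p}/u_a,&m=3.
\end{cases}\tag{16}
$$
For $m=2$ the inputs are the surge speed and the yaw rate. For $m=3$, (16) determines $\tau_u$ and $\tau_r$, and $\dot u_a$ is a function of the state, $w$ and $\dot w$.

**Theorem 4 (Docking of ships along the wake of the zero-sideslip point).** *Let the hulls be equal, and let the parameters be as in Theorem 1. Let the leader's zero-sideslip point belong to $\mathcal L(S,B)$, let $u_{\rm e}$ and $v_{\rm e}$ be bounded, and let $\dot w$ be bounded and piecewise continuous. Under (16), from every initial state with distinct zero-sideslip points, these points satisfy (11), (12) and, behind a smooth leader, (13). Moreover, for*
$$0<\beta<\min\{kw_m,\ Y_0/X_1,\ -Y_0\},$$
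*the differences between the two hulls in position, heading, surge speed, sway speed and yaw rate are $O(e^{-\beta t})$. For $m=3$, so are the differences in surge force and yaw moment.*

The proof is in Appendix D. For $n=m$ and $S=m+1$, the hypotheses and measurements of Theorems 2 and 3 of KP suffice, for a suitable $B$.

**Remark 1 (Barriers for ships).** The leaders constructed for Theorems 2 and 3 are motions of ships. Given a constant $w$ and $r_{\rm e}=w\kappa$, solve the surge relation above and the sway equation from $(u_{\rm e},v_{\rm e})=(w,0)$. The energy estimate of Appendix D, applied to this ship and one on a straight course, shows that $u_{\rm e}-w$ and $v_{\rm e}$ are $O(\sup|\kappa|)$.

Theorem 3 then covers all finite-dimensional, locally Lipschitz feedbacks for $(\tau_u,\tau_r)$ under which the zero-sideslip points dock, since the hull speeds can be included in $\eta$. Theorem 2 covers those that reduce to a static law for the zero-sideslip points, as the laws of KP do. It does not cover laws that use the hull speeds as additional memory.

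## 6 Conclusions

The quadratic contact in KP is not forced by static feedback. Their measurements permit orders six and eight behind smooth leaders, and orders three and four under their own hypotheses. Theorems 2 and 3 show that these orders are final within the stated classes of laws. The argument draws on three lines of work.

**Range normalization.** The docking model, the idea of dividing errors by powers of the range, and the passage from zero-sideslip points to hulls are those of KP and of Pettersen and Krstić (2026). Here the normalized errors are taken relative to the true wake, which the feedback cannot measure.

**Interpolation and gain scheduling.** Hermite interpolation and the Padé approximants of the exponential are classical (Baker and Graves-Morris, 1996). The case $m=2$, $n=0$ of (5) linearizes to trajectory-shaping guidance. Uniting a local and a global law is studied by Andrieu and Prieur (2010), and (10) relies on the slow-variation argument of Desoer (1969).

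**Widths.** Borsuk's theorem is the standard tool for lower bounds on approximation with finitely many continuous parameters (DeVore et al., 1989). Theorem 3 adapts that method to a closed loop. In Theorem 2 we add the timing of the maneuver as a coordinate of the sphere, which removes the range from the count and makes the bound sharp.

All results assume exact measurements. The lower bounds do not address discontinuous laws or docking in finite time. For static laws that are not regular, the barrier $N$ is proved for $E$ and not for $\Delta$ alone.

## A Proof of Theorem 1

We show that a neighborhood of the leader traps solutions (A.1), that every solution reaches it (A.2), and that the errors relative to the wake then obey a stable linear system (A.3, A.4). Let $d\tau=ds/\rho$, so that $D=d/d\tau$. By (1) and (7), for $|\gamma|\le\pi/3$,
$$
D\rho=-\rho\,(k\sigma+1-\cos\delta),\qquad D\delta=(1+k\sigma)\tan\gamma-\sin\delta-\rho\kappa.\tag{A.1}
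$$

### A.1 Near the leader

Divide (5) by $p$. The right side is $O(\rho)$, because $T$ has no constant or linear term. By (2), the equation determines $\rho^{m-1}\xi$, and hence $U_{\rm near}$, as a smooth function of $(\rho,z,K)$ near $R=0$. At $\rho=0$ this function does not depend on $K$.

At $\rho=0$ and to first order in $z$, (1) and (2) give
$$p^{-1}y_0=-\delta,\qquad y_1=\delta-\gamma=-D\delta,\qquad p\,y_2=\rho\kappa_{\rm p}=-D^2\delta,$$
and, for $m=3$, $p^2y_3=D(\rho\kappa_{\rm p})=-D^3\delta$. The linearization of (5) is thus $Q(D)\delta=0$, which means that
$$U_{\rm near}=G(0)z+O(\rho+|z|^2).$$
Also, $U_{\rm far}=G(1)z$ for $|\delta|\le1$. Hence (10) is smooth for small $R_1$, and it coincides with (5) near $R=0$.

Let $A(\vartheta)$ be the matrix of (9). It is Hurwitz for every $\vartheta\in[0,1]$, since geometric interpolation preserves positivity of the coefficients and the Routh inequality. For small $R_0<1$ and $R_1<R_0$, the closed loop on $R\le R_0$ satisfies
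$$Dz=A(\vartheta)z+O(\rho+|z|^2).$$
The constant is independent of $\epsilon$, $R_1$ and the leader. It follows that $|DR|\le CR$ and $|D\vartheta|\le C\epsilon$.

Let $P(\vartheta)$ solve $A^{\mathsf T}P+PA=-I$, and let $V=z^{\mathsf T}P(\vartheta)z$. Then
$$DV\le-(1-C\epsilon-CR_0)|z|^2+C\rho|z| .$$
For small $\epsilon$ and $R_0$, there is therefore $c_1>0$ such that
$$
D\sqrt V\le-c_1\sqrt V+C\rho\qquad(R\le R_0).\tag{A.2}
$$
Since $\rho$ decreases in this region, $R$ never exceeds a fixed multiple of an earlier value. For small $R_1$, a solution that meets $R\le R_1$ thus remains in $R<R_0$ for all later $\tau$. By (A.1) and (A.2), it has $R\to0$, uniformly over the leaders.

Take $R_0$ so small that $k\sigma+1-\cos\delta\le c_1/2$ on $R\le R_0$. Then
$$D\bigl(\sqrt V/\rho\bigr)\le-\tfrac12c_1\sqrt V/\rho+C,$$
so that eventually
$$
|z|\le C\rho.\tag{A.3}
$$
Now $|D\rho|\le C\rho^2$ by (A.1), and $\int\rho\,d\tau=\infty$. Hence the solution exists for all $s$, with $\rho>0$.

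### A.2 Reaching the leader

Consider a solution under $U_{\rm far}$ alone. By (8), $\gamma$ is the sum of a decaying free response and the convolution of $-g(\delta)$ with $h^{m-1}\tau^{m-2}e^{-h\tau}$. This kernel is nonnegative, has integral one, and has mean at most $2/h$.

Thus $\gamma$ and $D\gamma$ are bounded. Since $D\ln\rho$ is bounded and $|D\delta|\le C+B\rho$, the solution exists for all $\tau$. Since $|g|\le1<\pi/3$, we have $|\gamma|\le\pi/3$ after a time $\tau_0$ that depends only on the initial state.

By (A.1), $\rho\to0$, and eventually $|D\delta|\le3$. The convolution formula then gives
$$\limsup_{\tau\to\infty}|\gamma+g(\delta)|\le\frac{6}{h}\max\frac{dg}{d\delta}=0.1 .$$
The tangent has Lipschitz constant $4$ on $[-\pi/3,\pi/3]$, so
$$\limsup_{\tau\to\infty}\bigl|D\delta+\tan g(\delta)+\sin\delta\bigr|\le0.4 .$$
For $\delta\ge1/2$, the odd function $\tan g(\delta)+\sin\delta$ is at least $\min\{\sin\frac12,\ \tan1-1\}>0.47$. Hence eventually $|\delta|\le1/2$ and $g(\delta)=0$. Then $\gamma$, $D\gamma$ and $\delta$ tend to zero.

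All these estimates are uniform over the leaders. Under (10), the solution therefore meets $R\le R_1$ within a uniformly bounded $\tau$, and Section A.1 applies.

Before and after this entry, $|\gamma|\le\pi/3$ for $\tau\ge\tau_0$, and so $(\rho+\ln\rho)'\le-k$. On $[0,\tau_0]$, both $\rho$ and $s$ are bounded in terms of the initial state. This proves (11).

Since $\tau\ge s/C_0$, the convergence of $R$ is uniform in $s$ as well, and the law docks. It is regular by (2), (5), (7) and the dimensions of the $J_j$.

### A.3 Errors relative to the wake

From now on $s$ is so large that (5) and (A.3) hold. With $\alpha=\lambda\cos\theta$, (1) and (2) give
$$
\begin{aligned}
p'&=1-\alpha-\kappa y_0, & y_0'&=\alpha y_1+\kappa p,\\
y_1'&=\alpha y_2-\kappa(1+y_1^2), & y_2'&=\alpha y_3-3\kappa y_1y_2 ,
\end{aligned}
$$
the last equation for $m=3$. A point at rest in the plane moves in the leader's frame by $x'=-1+\kappa y$ and $y'=-\kappa x$. The wake consists of such points, so
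$$\partial_sf=(1-\kappa f)f_1-\kappa x .$$
Differentiating this identity in $x$ and subtracting, we obtain
$$
\begin{aligned}
d_0'&=\alpha d_1-\kappa f_1d_0,\\
d_1'&=\alpha d_2-\kappa(y_1+f_1)d_1-\kappa f_2d_0,\\
d_2'&=\alpha d_3-3\kappa(y_1d_2+f_2d_1)-\kappa f_3d_0\qquad(m=3),
\end{aligned}\tag{A.4}
$$
with the $f_j$ evaluated at $x=-p$. All coefficients are bounded. By (A.3), $\alpha=1+O(p)$, $p'=O(p)$ and $p/\rho=1+O(\rho^2)$.

Let $\nu=\min\{S,N\}$ and $Z_j=d_j/p^{\nu-j}$. The law (5) becomes
$$
\sum_{j=0}^mq_jZ_j=-\Xi,\qquad \Xi=p^{-\nu}\,\mathcal H(f-T).\tag{A.5}
$$
By Taylor's theorem, $f-T$ is a combination of the powers $x^i$ with $l\le i<\nu$, plus a remainder whose $j$th derivative at $-p$ is $O(p^{\nu-j})$ for $j\le m$. By (4), $\Xi$ is bounded.

For $Z=(Z_0,\dots,Z_{m-1})$, (A.4) and (A.5) give
$$
pZ'=\bigl(A_Q+O(p)\bigr)Z-\alpha\,\Xi\,\mathbf e,\tag{A.6}
$$
where $A_Q$ is the companion matrix of $Q$ and $\mathbf e$ is the last unit vector. The matrix $A_Q$ is Hurwitz, $p\to0$, and $\int ds/p=\infty$. Hence $Z$ is ultimately bounded by a uniform constant, and so is $Z_m$ by (A.5).

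Since $E=p^\nu\sum_{j\le m}|Z_j|$, the second estimate in (12) follows. Since $\nu\ge3$, we also have $y_2=\kappa+O(p)$. With (2), (7) and (A.3), this gives the first estimate.

### A.4 Leading constant

For a smooth leader, Section A.3 holds with $\nu=N$ and with constants that depend on the leader. By (4),
$$\Xi=(-1)^l\,\frac{m!}{N!}\,J_N(s)+O(p).$$
Let $Z^*=\bigl((-1)^{l+1}c_{m,n}J_N(s),0,\dots,0\bigr)$. Its derivative is bounded, and $A_QZ^*-\Xi\,\mathbf e=O(p)$ by (6). By (A.6), the vector $W=(Z-Z^*)/p$ satisfies
$$pW'=(A_Q-p'I)W+O(1),$$
and is therefore bounded. Thus $|Z_0|=c_{m,n}|J_N|+O(p)$. For $1\le j\le m$ we get $Z_j=O(p)$, using (A.5) when $j=m$. This proves (13). $\square$

## B Proof of Theorem 2

We use the Borsuk–Ulam theorem (Borsuk, 1933) in this form: *a continuous odd map from the boundary of $[-1,1]^{d+1}$ to $\mathbb R^d$ has a zero.*

The leader moves, at the speed of Definition 3, along a graph over an earth-fixed $x$-axis. The graph is flat apart from disjoint bumps. We first choose a family of bumps, then find two of them that the law cannot tell apart.

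### B.1 The bumps

Fix a smooth cutoff $\chi_0$, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Take a smooth $\psi$ with values in $[0,1]$, equal to one near zero and supported in $[-\iota,\iota]$. Let $\Psi$ be its $N$-fold integral from zero. On $[-1,1]$, the derivatives of $\Psi$ of order below $N$ are $O(\iota)$. For small $\iota$, the function $\phi_m=\chi_0\Psi$ therefore satisfies $|\phi_m^{(N)}|\le1$, and it equals $x^N/N!$ near zero.

For $i<m$, let $\phi_i=c_2\chi_0x^{l+i}$, with $c_2>0$ so small that $\sum_{i\le m}|\phi_i^{(N)}|\le1+\varepsilon/2$. The bumps are
$$F_a=\mu\sum_{i=0}^ma_i\phi_i,\qquad a\in[-1,1]^{m+1}.$$

Along the graph of $F_a$, every derivative of the curvature is $O(\mu)$. The tangent frame is rotated by $O(\mu)$, so $J_N=F_a^{(N)}+O(\mu^2)$. Fix $\mu>0$ so small that every path made of disjoint translates of these bumps has slope at most one, belongs to $\mathcal L(S,B)$, and satisfies
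$$
\sup|J_N|\le(1+\varepsilon)\mu.\tag{B.1}
$$
Every such leader is smooth. At the center of a bump, $F_a$ vanishes to order $l$. There the leader is on the axis, heads along it, and has $K=0$ and $f=F_a$.

Let $\|F\|_p=\sum_{j\le m}p^j|F^{(j)}(-p)|$. We claim that, for all small $p$,
$$
\|F_a\|_p\ge\mu\,c_{m,n}\,p^N\qquad\text{whenever }\max_i|a_i|=1.\tag{B.2}
$$
Near zero, $F_a$ is a polynomial in the span $\mathcal P$ of $x^l,\dots,x^N$.

If $|a_m|=1$, then $q_j\le q_0$, (4) and (6) give
$$\|F_a\|_p\ge|\mathcal HF_a|/q_0=\mu\,c_{m,n}\,p^N .$$

Otherwise $|a_i|=1$ for some $i<m$. A nonzero element of $\mathcal P$ cannot vanish to order $m+1$ at $-1$, so $\|\cdot\|_1$ is a norm on $\mathcal P$. By equivalence of norms,
$$\|F_a\|_p=\|F_a(p\,\cdot)\|_1\ge c_3\,p^{l+i}\ge c_3\,p^{N-1}$$
with $c_3>0$. This proves (B.2).

### B.2 Two wakes with the same measurements

Suppose that the path has been fixed up to an abscissa $x_*>0$, with finitely many bumps before it. For $x_c\ge x_*+1$, continue it with the single bump $F_a(\cdot-x_c)$. Let $\Sigma(a,x_c)\in\mathbb R^{m+1}$ be the closed-loop state when the leader passes $x_c$, and let $\rho(a,x_c)$ be its first component. The map $\Sigma$ is continuous, because the law is locally Lipschitz and the solutions exist.

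Take $x^-\ge x_*+1$ as large as desired. By compactness, $\min_a\rho(a,x^-)>0$. By uniform docking, there is $x^+>x^-$ such that
$$
\max_a\rho(a,x^+)<\min_a\rho(a,x^-).\tag{B.3}
$$
Let $x_c(b)$ be the affine function with $x_c(\pm1)=x^\pm$. On the boundary of $[-1,1]^{m+2}$, define
$$
\Phi(a,b)=\Sigma\bigl(a,x_c(b)\bigr)-\Sigma\bigl(-a,x_c(-b)\bigr)\in\mathbb R^{m+1}.
$$
This map is continuous and odd, so it has a zero. By (B.3), its first component does not vanish for $b=\pm1$. The zero therefore has $\max_i|a_i|=1$.

We have obtained two continuations, with the bumps $F_a$ and $-F_a$. When the leaders pass the centers of their bumps, the states agree, the leaders' speeds agree, and $K=0$ in both cases. A static law then gives the same $\xi$. Hence $p,y_0,\dots,y_m$ agree as well.

### B.3 Proof of part (a)

By (3), the triangle inequality and (B.2), the two wake errors at these instants satisfy
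$$E^++E^-\ge2\|F_a\|_p\ge2\mu\,c_{m,n}\,p^N .$$
Keep the continuation with the larger error, move $x_*$ to the end of its bump, and repeat with $x^-\to\infty$. Later bumps do not change the earlier motion.

The resulting leader is smooth and belongs to $\mathcal L(S,B)$. Since $p/\rho\to1$, it has $\limsup E/\rho^N\ge\mu\,c_{m,n}$. By (B.1) and $(1-\varepsilon)(1+\varepsilon)<1$, this gives (14).

### B.4 Proof of part (b)

Follow the two solutions of Section B.2 beyond the instants at which they agree. In each, put the origin at the center of the bump and divide lengths by the common value of $p$. The wakes become $\pm\bar F$, where $\bar F(x)=F_a(px)/p$. On $[-1,1]$, $\bar F$ coincides with an element of $\mathcal P$. Let $\Theta=\|\bar F\|_1=\|F_a\|_p/p$.

Use the follower's abscissa $-1+t$, with $0\le t\le\frac12$, as the independent variable. Let $\bar y_\pm(t)$ be the follower's ordinate and $\bar x_\pm(t)$ the leader's abscissa. The vector
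$$\bigl(\bar x_\pm,\ \bar y_\pm,\ \dots,\ \bar y_\pm^{(m-1)}\bigr)$$
obeys the same differential equation for both signs, from the same initial value. The wake enters this equation only through $\pm\bar F^{(j)}(\bar x_\pm)$ for $j<l$, which give the leader's pose and measured signals.

For large $x^-$, uniform docking and $\rho\kappa_{\rm p}\to0$ keep both solutions close to straight motion at unit scaled range. By regularity, the equation has a Lipschitz constant there that is independent of $p$. Since $\bar F$ vanishes to order $l$ at zero and $0\le\bar x_\pm\le2t$, the terms from the wake are $O(\Theta t)$. Gronwall's inequality gives $|\bar y_+^{(m)}-\bar y_-^{(m)}|\le C\Theta t$, and hence
$$|\bar y_+(t)-\bar y_-(t)|\le C\Theta\,t^{m+1}.$$

On the other hand, $\bar F/x^l$ is a polynomial of degree at most $m$. Equivalence of norms on $[-1,-1+t]$, after rescaling this interval, gives
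$$\max_{[-1,-1+t]}|\bar F|\ge c_4\,\Theta\,t^m$$
with $c_4>0$.

Fix $t=\min\{\frac12,c_4/C\}$. At some abscissa, the two wakes are at least $2c_4\Theta t^m$ apart, while the two followers are at most $c_4\Theta t^m$ apart. One follower is therefore at least $c_4\Theta t^m/2$ above or below its wake. The slope of the wake is at most one. In the original lengths, (B.2) thus gives $\Delta\ge c_5p^N$, with $c_5>0$ fixed, at a range of at most $2p$.

Keep this continuation and repeat as in Section B.3. $\square$

## C Proof of Theorem 3

Fix $\phi\in C_c^\infty(0,1)$ with $\max\phi=1$. For $L\le1$, the derivatives of $\mu L^S\phi(x/L)$ up to order $S$ are $O(\mu)$. Choose $\mu>0$, depending only on $S$ and $B$, so that every graph made of disjoint translates of such bumps, with factors in $[-1,1]$, has slope at most one and belongs to $\mathcal L(S,B)$.

Suppose that finitely many bumps have been fixed. Continue straight to a distant abscissa $x_0$, where the range is $\rho_0\le1$. By Definition 3, we may assume that $|\rho'|\le1/20$ and $\cos\delta\ge3/4$ from there on, for every continuation with finitely many bumps. Until the leader reaches $x_0+3\rho_0$, it travels less than $5\rho_0$, so the range stays in $[\frac34\rho_0,\frac54\rho_0]$.

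Divide $[x_0,x_0+\rho_0/2]$ into $M+4$ intervals of length $L=\rho_0/(2M+8)$. Place a bump with the factor $a_i$ on the $i$th interval, and continue straight afterwards.

The closed-loop state when the leader passes $x_0+\rho_0/2$ is a continuous function of $a$ with values in $\mathbb R^{M+3}$. By the Borsuk–Ulam theorem, it is the same for some pair $\pm a$ with $\max_i|a_i|=1$. The two paths are mirror images, so the leaders arrive there at the same time and with the same pose. From then on, the two followers move identically.

At that time the follower's abscissa is at most $x_0+\frac12\rho_0-\frac9{16}\rho_0<x_0$. When the leader reaches $x_0+3\rho_0$, it exceeds $x_0+\rho_0$. In between, the follower passes the crest of a bump with $|a_i|=1$, where the two wakes are $2\mu L^S$ apart. For one of the two signs,
$$
\frac{\Delta}{\rho^S}\ge\frac{\mu L^S}{\sqrt2\,(5\rho_0/4)^S}=\frac{\mu}{\sqrt2}\Bigl(\frac{2}{5(M+4)}\Bigr)^S .
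$$
Keep that path up to $x_0+3\rho_0$, and repeat with $x_0\to\infty$. The resulting leader belongs to $\mathcal L(S,B)$ and satisfies (15). $\square$

## D Proof of Theorem 4

Under (16), the follower's zero-sideslip point has the speed $\lambda w$ and the steering input $\xi$. Theorem 1 therefore applies. By (12), the quantities $\theta$, $u_a-w$ and $\tilde r=r_{\rm p}-r_{\rm e}$ are $O(\rho)$.

The speed errors are treated as in Appendix A.3 of KP. For $\tilde u=u_{\rm p}-u_{\rm e}$ and $\tilde v=v_{\rm p}-v_{\rm e}$,
$$
\begin{aligned}
\dot{\tilde u}&=\frac{Y_0}{X_1}(u_a-w-\tilde u)-\frac{\tilde v\,r_{\rm p}+v_{\rm e}\tilde r}{X_1},\\
\dot{\tilde v}&=Y_0\tilde v+X_1\tilde u\,r_{\rm p}+(X_0+X_1u_{\rm e})\,\tilde r .
\end{aligned}
$$
In the derivative of $\mathcal W=(X_1^2\tilde u^2+\tilde v^2)^{1/2}$, the terms with $r_{\rm p}$ cancel, and
$$\dot{\mathcal W}\le-\min\{Y_0/X_1,-Y_0\}\,\mathcal W+C\bigl(|u_a-w|+|\tilde r|\bigr).$$
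By (11), $\mathcal W=O(e^{-\beta t})$. By the definition of the zero-sideslip point, the distance between the hulls is at most $\rho+C(|\theta|+|\tilde u|+|\tilde v|)$. The first error equation also gives $\dot{\tilde u}=O(e^{-\beta t})$.

For $m=3$ we have $\min\{S,N\}\ge4$, so (2), (3) and (12) give $\xi=\kappa'+O(\rho)$. By (7) and (A.3),
$$\lambda'=\frac{k\sigma'}{\cos\gamma}+\lambda\tan\gamma\,\frac{D\gamma}{\rho}=O(\rho).$$
Hence
$$\dot{\tilde r}=\dot w\,(\lambda\kappa_{\rm p}-\kappa)+w^2\bigl(\lambda'\kappa_{\rm p}+\lambda^2\xi-\kappa'\bigr)=O(\rho).$$
Since $f_u$ and $f_r$ are $C^1$ and all speeds are bounded, the differences in surge force and yaw moment are $O(e^{-\beta t})$. $\square$
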